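# On the Sample Size Needed to Beat a Random Guess in High-Dimensional Discriminant Analysis with Different Variance-Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**SUMMARY** We study two-class classification from $N$ training observations when the populations are known only up to a common affine transformation. For any two distinct densities, we prove that the minimax misclassification rate equals $1/2$ if and only if the populations coincide on some $(N-1)$-dimensional projection. For normal populations and fixed $N$, we obtain an explicit necessary and sufficient condition for this rate to converge to $1/2$ as the dimension tends to infinity. When $N$ grows but stays below the dimension, we bound the rate from both sides by one function of the generalized eigenvalues, up to constants and a factor $1\pm\varepsilon$ in $N$. No sparsity or eigenvalue bound is assumed.

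***key words:*** *discriminant analysis, high-dimensional data, minimax misclassification rate, d-asymptotics, interlacing.*

## 1. Introduction

Gene expression profiles, images and documents often have many more variables than there are labelled observations. Before collecting such data, one would like to know whether any classifier trained on them can do better than a coin. This paper treats that question for two classes.

Let $P$ and $Q$ be distributions on $\mathbb R^d$ with densities. We observe independent $X_1,\dots,X_{n_1}\sim P$ and $Y_1,\dots,Y_{n_2}\sim Q$, where $n_1,n_2\ge1$, and put $N=n_1+n_2$. A new observation $Z$ comes from $P$ or $Q$ with prior probabilities $1/2$. A classifier is a measurable function $\psi\in[0,1]$ of the $N+1$ observations, which gives the probability of attributing $Z$ to $Q$. Its misclassification rate is

$$R(\psi;P,Q)=\tfrac12\mathbf E_{Z\sim P}[\psi]+\tfrac12\mathbf E_{Z\sim Q}[1-\psi].$$

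The main case is $P=\mathcal N_d(\alpha,A)$ and $Q=\mathcal N_d(\beta,B)$ with unknown parameters. An affine map takes such a pair to the canonical form $\mathcal N_d(0,I_d)$, $\mathcal N_d(\gamma,\mathrm{diag}(\lambda_1,\dots,\lambda_d))$, where $\lambda_1\le\dots\le\lambda_d$ are the roots of $\det(B-\lambda A)=0$.

Many authors have studied this problem for large $d$. Hall et al. [10] and Aoshima and Yata [2] gave conditions under which particular classifiers succeed. For $A=B$, Ingster et al. [11] found the classification boundary for sparse means, and Rohban et al. [14] showed that the minimax rate tends to $1/2$ when $N/d\to0$ at a fixed Bayes rate. For $A\ne B$, Cai and Zhang [5] showed that the Bayes rate cannot be approached uniformly unless $d=o(N)$ or further structure is imposed. Wang et al. [18] obtained phase diagrams for sparse precision matrices. Bleakley and Ramdas [4] studied when one observation from each class is enough to beat chance.

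Ayano and Suzuki [3] asked for which $\lambda$ and $\gamma$ no classifier is asymptotically better than a random guess. They gave a sufficient condition and left a necessary and sufficient one open. Their proof bounds the Bayes rate. By the classical formula for the Hellinger affinity, that rate tends to $1/2$ if and only if $\sum_i\{(\lambda_i-1)^2+\gamma_i^2\}\to0$ (see also [7]). This condition does not involve $N$, so it misses populations that are far apart but whose difference cannot be learned. As in [11], we therefore consider a minimax rate:

$$R^*=\inf_\psi\ \sup_g\ R(\psi;gP,gQ),$$

where $g$ runs over the invertible affine maps of $\mathbb R^d$. For normal populations the supremum is over all parameters with the same canonical form. Thus $R^*$ is the best rate that can be guaranteed from $\lambda$ and $\gamma$.

To our knowledge, no earlier work decides for general $\lambda,\gamma$ and $N$ whether a random guess can be beaten. Theorem 1 does so for arbitrary densities. Theorem 2 gives the necessary and sufficient condition for normal populations as $d\to\infty$ with $N$ fixed. Theorem 3 treats growing $N$, and Theorem 4 treats log-concave populations.

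The answer is not a distance between $P$ and $Q$. For example, let $\gamma=0$ and let $d$ be even. If all $\lambda_i$ equal $2$, then $R^*\to0$ when $d\to\infty$ and $n_1=n_2\to\infty$, however slowly. If half of them are changed to $1/2$, the Hellinger distance is the same, but $R^*=1/2$ for every $N\le d/2+1$.

We use the following notation. The Euclidean norm and the operator norm are both written $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. TV is the total variation distance, KL is the Kullback–Leibler divergence, and $\Phi$ is the standard normal distribution function. The letters $c,C$ denote positive constants that may change from line to line. Dependence on $d$ is suppressed.

## 2. Main Results

Put

$$\delta_i=\frac{\lambda_i-1}{\lambda_i+1},\qquad m_i=\frac{\gamma_i}{\sqrt{\lambda_i+1}},\qquad D=\mathrm{diag}(\delta_1,\dots,\delta_d).$$

After rescaling the coordinates, a pair of normal populations becomes

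$$\mathcal N_d\big(0,(I_d-D)/2\big),\qquad \mathcal N_d\big(m,(I_d+D)/2\big).\tag{1}$$

A *compression* of order $k$ of a symmetric matrix $M$ is a matrix $U^TMU$, where $U$ has $k$ orthonormal columns. Up to an invertible affine map, every $k$-dimensional projection of (1) has the same form, with $U^TDU$ and $U^Tm$ in place of $D$ and $m$. We use three known facts.

**(F1)** (Cauchy; Fan and Pall [9].) Let $M$ have eigenvalues $x_1\le\dots\le x_p$. Numbers $\mu_1\le\dots\le\mu_k$ are the eigenvalues of some compression of $M$ if and only if $x_i\le\mu_i\le x_{i+p-k}$ for all $i$. In particular, the least norm of a compression of order $k$ is $\max\{x_k,-x_{p+1-k},0\}$.

**(F2)** ([6], Theorem II.13.) For $q\le p$, all singular values of a $p\times q$ matrix of independent standard normal entries lie within $\sqrt q+t$ of $\sqrt p$, with probability at least $1-2e^{-t^2/2}$.

**(F3)** (Gromov and Milman; see [12], Proposition 3.2.) An $L$-Lipschitz function of a uniform element of $SO(p)$ deviates from its mean by $t$ or more with probability at most $Ce^{-cpt^2/L^2}$. Hence, if $M_1,M_2$ are symmetric with norms at most $2$ and $O$ is a uniform orthogonal matrix,

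$$\Pr\big(|\mathrm{tr}(M_1OM_2O^T)-\mathrm{tr}M_1\,\mathrm{tr}M_2/p|\ge t\big)\le Ce^{-ct^2}.$$

Our first theorem needs no normality.

**Theorem 1.** *Let $P\ne Q$ have densities. Then $R^*=1/2$ if and only if $\pi P=\pi Q$ for some linear map $\pi$ of $\mathbb R^d$ onto $\mathbb R^{N-1}$.*

*Proof.* Clearly $R^*\le1/2$. The "if" part follows from the next claim, which is a direct form of the Hunt–Stein argument for the triangular group (cf. [8]).

**Claim 1.** *Let $\pi$ be a random affine map of $\mathbb R^d$ onto $\mathbb R^{N-1}$, independent of the data. Let $L_P$ and $L_Q$ be the laws of $(\pi X_1,\dots,\pi Y_{n_2},\pi Z)$ for $Z\sim P$ and $Z\sim Q$. Then $R^*\ge\{1-\mathrm{TV}(L_P,L_Q)\}/2$. (See Appendix A for proof.)*

Conversely, suppose that there is no $\pi$ with $\pi P=\pi Q$. If $N>d+1$, we discard observations until $N=d+1$. Since $P\ne Q$, there is still no such $\pi$.

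Call a law on a vector space *regular* if the line spanned by the random vector has a density on the projective space. For two regular laws put

$$\rho(P,Q)=\sup_{f_1,f_2}|P(f_1f_2>0)-Q(f_1f_2>0)|,$$

where $f_1,f_2$ are linear forms. In the chart $f_2=1$ these sets are half-spaces. So, by the Cramér–Wold theorem, $\rho=0$ if and only if the two laws of the line coincide.

We now define a classifier. Replace each observation $x$ by $(1,x_1,\dots,x_{N-1})\in\mathbb R^N$. This gives two regular laws with $\rho>0$. Let $W$ be the span of the $N-2$ training vectors other than $X_1$ and $Y_1$. Choose a basis $f_1,f_2$ of the linear forms vanishing on $W$, and put $t=f_1/f_2$. Consider the median of $t(X_1),t(Y_1),t(Z)$. Attribute $Z$ to $P$ if the median is $t(X_1)$ and to $Q$ if it is $t(Y_1)$. If it is $t(Z)$, toss a coin.

Condition on $W$, and let $F_P,F_Q$ be the continuous distribution functions of $t$. Put

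$$u=2\int F_Q(1-F_Q)\,dF_P,\qquad v=2\int F_P(1-F_P)\,dF_Q.$$

If $Z\sim Q$, the median is $t(X_1)$ with probability $u$ and $t(Z)$ with probability $(1-u)/2$. The error probability is then $(1+3u)/4$. For $Z\sim P$ it is $(1+3v)/4$. Integration by parts gives

$$u+v=\frac23-\int(F_P-F_Q)^2\,d(F_P+F_Q),$$

an identity of the kind used by Lehmann [13].

Now $F_P-F_Q$ is a $1$-Lipschitz function of $F_P+F_Q$ that vanishes at both ends. Hence the last integral is at least $2K^3/3$, where $K=\sup|F_P-F_Q|$. Let $\rho_W$ be the value of $\rho$ for the images of the two laws in the plane $\mathbb R^N/W$. The sets defining $\rho_W$ are intervals in $t$ or their complements, so $\rho_W\le2K$. Therefore

$$R(\psi;P,Q)\le\frac12-\frac1{32}\mathbf E[\rho_W^3].\tag{2}$$

**Claim 2.** *Let $P,Q$ be regular laws on $\mathbb R^{l+1}$, $l\ge2$. Let $x\sim P$, and let $\rho_x$ be the value of $\rho$ for their images in $\mathbb R^{l+1}/\mathbb Rx$.*

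*(a) If $\rho(P,Q)>0$, then $\mathbf E[\rho_x]>0$.*

*(b) If $P$ is normal, possibly degenerate, and $\rho(P,Q)\ge a>0$, then $\mathbf E[\rho_x]\ge b$, where $b>0$ depends only on $a$ and $l$.*

*(See Appendix B for proof.)*

Quotients of regular laws are regular. We apply (a) once for each vector spanning $W$, exchanging $P$ and $Q$ for the $Y_i$. This gives $\mathbf E[\rho_W^3]>0$.

The same holds for every pair $(gP,gQ)$. The quantity $\mathbf E[\rho_W^3]$ is unchanged by invertible affine maps of the $N-1$ retained coordinates. So in taking its infimum we may assume that $g$ is orthogonal. It is continuous in the two laws with respect to TV, and $gP,gQ$ are TV-continuous in $g$. Since the orthogonal group is compact, the infimum is positive, and (2) gives $R^*<1/2$. □

For normal populations, let $\eta_1\le\dots\le\eta_{d+1}$ be the eigenvalues of

$$H=\begin{pmatrix}D&m\\ m^T&0\end{pmatrix},\qquad\text{and put}\quad \omega=\max\{\eta_N,\,-\eta_{d+2-N},\,0\}.$$

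**Theorem 2.** *Let $P,Q$ be normal and $N\le d$.*

*(i) $R^*=1/2$ if and only if $\omega=0$, that is, $H$ has at least $N$ nonpositive and at least $N$ nonnegative eigenvalues.*

*(ii) For fixed $n_1,n_2$, we have $\lim_{d\to\infty}R^*=1/2$ if and only if $\lim_{d\to\infty}\omega=0$.*

*Proof.* Let $\tau=\min_U\max\{\|U^TDU\|,\|U^Tm\|\}$, where $U$ has $N-1$ orthonormal columns.

**Claim 3.** $\tau^3/6\le\omega\le2\tau$. *(See Appendix C for proof.)*

Part (i) is trivial for $P=Q$. Otherwise it follows from Theorem 1, since $\tau=0$ means that the populations coincide on an $(N-1)$-dimensional projection.

If $\tau\to0$, the projections of (1) by a minimizing $U$ both converge in TV to $\mathcal N_{N-1}(0,I/2)$. Claim 1 then gives $R^*\to1/2$.

Suppose instead that $\tau\ge\tau_0>0$ along a subsequence. Then every $(N-1)$-dimensional projection has a linear combination of coordinates for which the two variances sum to $1$, while the means or the variances differ by at least $\tau_0$. The Kolmogorov distance of such univariate normal laws is at least some $a(\tau_0)>0$. So the laws in the proof of Theorem 1 have $\rho\ge a(\tau_0)$ for every $g$.

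Claim 2(b) implies that $\rho_x\ge b/2$ with probability at least $b/2$. Applying this $N-2$ times bounds $\mathbf E[\rho_W^3]$ below by a positive number depending only on $\tau_0$ and $N$. By (2), $R^*$ stays away from $1/2$ along the subsequence. □

Next we let $N$ grow. For $1\le k\le d$ define

$$h_k=\frac1k\min\Big\{\Big|\sum_{i=1}^k\mu_i\Big|+\sum_{i=1}^k\mu_i^2\ :\ \delta_i\le\mu_i\le\delta_{i+d-k}\ \ (1\le i\le k)\Big\}.$$

Sorting the $\mu_i$ preserves the constraints. So by (F1), $kh_k$ is the least value of $|\mathrm{tr}M|+\|M\|_F^2$ over the compressions $M$ of $D$ of order $k$. We have $0\le h_k<2$, and the means do not enter. If all $\lambda_i>1$, as assumed in [3], then $h_k=k^{-1}\sum_{i\le k}(\delta_i+\delta_i^2)$, which involves only the $k$ smallest eigenvalues.

**Theorem 3.** *Let $P,Q$ be normal and $k\le d$.*

*(i) There is an absolute constant $C_0$ such that, if $N\le(1-C_0h_k)k$, then*

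$$R^*\ge\Phi\big(-C_0(\sqrt k\,h_k+1/\sqrt k)\big).$$

*(ii) For each $\varepsilon\in(0,1)$ there are $c_1,C_1>0$ such that, if $\min\{n_1,n_2\}\ge\varepsilon N$, $k\le(1-\varepsilon)N$ and $kh_k\ge C_1\log(2k)$, then*

$$R^*\le\Phi\big(-c_1\sqrt k\,h_k\big).$$

*The bound in (ii) is attained by a polynomial-time classifier that depends only on $k$, $\varepsilon$ and the sample sizes.*

*Proof.* Put $s=kh_k$.

(i) We may take $C_0\ge1250$. Choose a $k$-dimensional subspace on which the compression of $D$ attains $s$. Remove the eigenvectors with $|\mu_i|>1/25$. There are at most $625s\le(k-N)/2$ of them, and their removal changes the trace by at most $25s$. Then pass to a subspace of codimension one that is orthogonal to $m$. This changes the trace by at most $1/25$ and increases neither norm. The remaining dimension is

$$p\ge(k+N)/2-1\ge\max\{N-1,\,k/2\}.$$

After a linear change of coordinates, the projected populations are $P_0=\mathcal N_p(0,I_p)$ and $\mathcal N_p(0,I_p+\Delta)$. The eigenvalues of $\Delta$ are $2\mu/(1-\mu)$, where $\mu$ runs over those of the final compression. Therefore

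$$\|\Delta\|\le1/12,\qquad|\mathrm{tr}\Delta|+\|\Delta\|_F^2\le C(s+1).\tag{3}$$

Apply a uniform orthogonal matrix $O$ of order $p$, and let $\pi$ keep the first $N-1$ of the resulting coordinates. Keeping all $p$ coordinates can only increase $\mathrm{KL}(L_Q\|L_P)$, so we do that. The $X_i$ have law $P_0$ and are independent of $O$. Hence $\mathrm{KL}(L_Q\|L_P)\le\kappa_{n_2}$, where

$$\kappa_j=\mathbf E\,\mathrm{KL}\big(\text{law of }Y_{j+1}\text{ given }Y_1,\dots,Y_j\ \big\|\ P_0\big).$$

We bound this term by a cumulative divergence, as in Yang and Barron [19]. By exchangeability and convexity, $\kappa_j$ is nondecreasing. Also $n_2\le p$. The chain rule and the inequality $\mathrm{KL}\le\log(1+\chi^2)$ give

$$p\,\kappa_{n_2}\le\sum_{j=0}^{2p-1}\kappa_j=\mathrm{KL}\big(\text{law of }(Y_1,\dots,Y_{2p})\,\big\|\,P_0^{\otimes2p}\big)\le\log\mathbf E\det(I_p-\Delta O\Delta O^T)^{-p}.$$

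Here we used that the densities of $\mathcal N_p(0,I+\Delta_1)$ and $\mathcal N_p(0,I+\Delta_2)$ relative to $P_0$ have inner product $\det(I-\Delta_1\Delta_2)^{-1/2}$ in $L^2(P_0)$.

For $\|K\|\le1/2$, the power series gives $-\log\det(I-K)\le\mathrm{tr}K+\|K\|_F^2$. For $K=\Delta O\Delta O^T$ we have $\|K\|_F^2=\mathrm{tr}(\Delta^2O\Delta^2O^T)$.

**Claim 4.** *If $M$ is symmetric of order $p$ and $\|M\|\le1/12$, then*

$$\log\mathbf E\exp\{2p\,\mathrm{tr}(MOMO^T)\}\le2(\mathrm{tr}M)^2+128\|M\|_F^4.$$

*(See Appendix D for proof.)*

Apply the Cauchy–Schwarz inequality and then Claim 4 with $M=\Delta$ and $M=\Delta^2$. We obtain $p\,\kappa_{n_2}\le(\mathrm{tr}\Delta)^2+129\|\Delta\|_F^4$. By (3), $\kappa:=\kappa_{n_2}\le C(s+1)^2/k$. Claim 1 and the inequalities of Pinsker and Bretagnolle–Huber ([16], Lemmas 2.5 and 2.6) now give

$$R^*\ge\max\Big\{\frac12-\sqrt{\kappa/8},\ \frac14e^{-\kappa}\Big\}\ge\Phi(-2\sqrt\kappa).$$

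In the last step the first term is used for $\kappa\le1$ and the second for $\kappa>1$. This proves (i).

(ii) Here $c,C$ depend only on $\varepsilon$, and $C_1$ is chosen last. Since $C_1\log2\le s\le2k$, both $s$ and $k$ may be assumed large. Call an event *likely* if its conditional probability, given the preceding steps, is at least $1-Ce^{-cs}$.

For positive definite $A,B$ put $S(A,B)=|\sum\mu_i|+\sum\mu_i^2$, where the $\mu_i$ are the eigenvalues of $(A+B)^{-1}(B-A)$. This quantity is symmetric in $A,B$ and does not depend on the coordinates. Keep the first $k$ coordinates of the data. For every $g$, their variance-covariance matrices satisfy $S(A,B)\ge s$.

Put $r=\lfloor\varepsilon k/500\rfloor$ and reserve $203r$ observations from each class. Each step below uses fresh observations. Each transformation is applied to all unused observations and to $Z$.

*Step 1: reduction to dimension $r$.* Orthonormal contrasts of the unreserved observations give $N-406r-2\ge k$ independent vectors, each with law $\mathcal N_k(0,A)$ or $\mathcal N_k(0,B)$. Choose $k-r$ of them and project onto the orthogonal complement of their span. Projections of this kind appear in data piling [1].

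**Claim 5.** *Let $\theta>0$ and $\theta p\le q\le p$. Let $A,B$ be positive definite of order $p$. Let $A',B'$ be their compressions to the orthogonal complement of $p-q$ independent $\mathcal N_p(0,A)$ vectors. Then $S(A',B')\ge cS(A,B)$ with probability at least $1-Ce^{-cS(A,B)}$, where $c,C$ depend only on $\theta$. (See Appendix E for proof.)*

Apply the claim with $\theta=\varepsilon/1000$, first to the vectors from $P$ and then to the projections of those from $Q$. It is likely that the resulting matrices $A_1,B_1$ of order $r$ satisfy $S(A_1,B_1)\ge cs$.

*Step 2: whitening.* Use $200r$ observations from each class to form $100r$ independent vectors $(X-X'+Y-Y')/\sqrt2$. Their law is $\mathcal N_r(0,\Sigma)$, where $\Sigma=A_1+B_1$. Let $\hat\Sigma$ be their empirical second-moment matrix, and multiply the data by $\hat\Sigma^{-1/2}$.

Put $V=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ and $D_1=\Sigma^{-1/2}(B_1-A_1)\Sigma^{-1/2}$. Up to an orthogonal map, the new variance-covariance matrices have sum $V^{-1}$ and difference $V^{-1/2}D_1V^{-1/2}$. By (F2) it is likely that the spectrum of $V$ lies in $[1/2,2]$. The difference then has Frobenius norm at least $\|D_1\|_F/2$. The law of $V$ is orthogonally invariant, so by (F3) it is also likely that

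$$|\mathrm{tr}(V^{-1}D_1)|\ge|\mathrm{tr}D_1|/2-S(A_1,B_1)/8.$$

*Step 3: removal of the means.* Let $\bar X,\bar Y$ be the means of $r$ observations from each class. It is likely that both are within distance $3$ of their expectations. Apply $z\mapsto\Pi(z-\bar X)$, where $\Pi$ projects orthogonally onto $(\bar Y-\bar X)^\perp$. This changes the trace and the squared Frobenius norm of the difference by at most $2$ and $8$.

We now have two normal laws on $\mathbb R^r$. Their means have norm at most $3$, and their variance-covariance matrices have norm at most $2$. Since $s$ is large, the difference $M$ of these matrices satisfies

$$|\mathrm{tr}M|+\|M\|_F^2\ge cs.\tag{4}$$

*Step 4: choice of a statistic.* For symmetric $K$ with $\|K\|\le C$, put $T_K(z)=z^TKz$. Under either law, $T_K-\mathbf ET_K$ is a sum of $r$ independent terms $a_i(\xi_i^2-1)+b_i\xi_i$, where the $\xi_i$ are standard normal and $|a_i|,|b_i|\le C$. By Bernstein's inequality [17], the average $\bar T$ of $j$ independent copies satisfies

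$$\Pr(|\bar T-\mathbf ET_K|\ge t)\le2e^{-cjt^2/r}\qquad(0\le t\le Cr).\tag{5}$$

The gap $\Gamma(K)=\mathbf E_QT_K-\mathbf E_PT_K$ equals $\mathrm{tr}(KM)+O(1)$.

From $r$ observations of each class form $\hat M=r^{-1}\sum_i(Y_iY_i^T-X_iX_i^T)$. By (F2) it is likely that $\|\hat M\|\le C$. The number $\mathrm{tr}(\hat MM)$ is the empirical estimate of $\Gamma(M)=\|M\|_F^2+O(1)$. Also $\Gamma(I_r)=\mathrm{tr}M+O(1)$. Therefore, by (4) and (5), it is likely that

$$\Gamma^*:=\max\{\Gamma(K):K=\pm I_r,\ \pm\hat M\}\ge cs.$$

Use the last $r$ observations of each class to estimate $\mathbf E_PT_K$ and $\mathbf E_QT_K$ for these four $K$. By (5) it is likely that all errors are at most $\Gamma^*/8$. Choose the $K$ with the largest estimated gap, and let $u$ be the midpoint of its two estimates. Then

$$\mathbf E_PT_K\le u-\Gamma^*/4,\qquad\mathbf E_QT_K\ge u+\Gamma^*/4.$$

*Step 5: the decision.* Attribute $Z$ to $Q$ if $T_K(Z)+\sqrt r\,\zeta>u$, where $\zeta$ is an independent standard normal variable. After centering, the left side is distributed as a sum of $r$ independent terms with variances in $[1,C]$ and bounded third absolute moments. Put $x=s/\sqrt k$. By (5) and the Berry–Esseen theorem, for every $g$,

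$$R(\psi;gP,gQ)\le\min\big\{Ce^{-cx^2},\ \Phi(-cx)+C/\sqrt k\big\}+Ce^{-cs}.$$

Since $x^2\le2s$, the right side is at most $\Phi(-c_1x)$ when $x$ exceeds a suitable constant $x_0$. For $x\le x_0$ we have $\Phi(-cx/2)-\Phi(-cx)\ge c's/\sqrt k$ with a constant $c'>0$. This exceeds $C/\sqrt k+Ce^{-cs}$ when $C_1$ is large. Taking $c_1\le c/2$ completes the proof. □

**Corollary.** *Let $P,Q$ be normal, $N\to\infty$, and $\min\{n_1,n_2\}\ge\varepsilon N$ for a fixed $\varepsilon>0$.*

*(i) Put $k_-=\lfloor(1-\varepsilon)N\rfloor$ and $k_+=\lceil(1+\varepsilon)N\rceil$, and assume $k_+\le d$. Then*

$$\sqrt N\,h_{k_+}\to0\ \Longrightarrow\ R^*\to1/2\ \Longrightarrow\ \sqrt N\,h_{k_-}\to0,$$

$$\sqrt N\,h_{k_-}\to\infty\ \Longrightarrow\ R^*\to0\ \Longrightarrow\ \sqrt N\,h_{k_+}\to\infty.$$

*(ii) Assume that $N/d\to y\in(0,\infty)$ and that the empirical distribution of the $\delta_i$ converges weakly to a law $\nu$ with $\nu(\{0\})=0$. Put $y^*=\min\{\nu([-1,0)),\nu((0,1])\}$. Then, for all large $d$ and whatever the means,*

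$$R^*=1/2\ \text{ if }y<y^*,\qquad R^*\le e^{-cd}\ \text{ if }y>y^*.$$

*Proof.* Theorem 3(i) applies along any subsequence on which $\sqrt Nh_{k_+}$ is bounded. Theorem 3(ii) applies along any subsequence on which $\sqrt Nh_{k_-}$ stays away from zero. This gives (i).

If $y<y^*$, then $D$, and hence $H$, eventually has at least $N$ eigenvalues of each sign. So Theorem 2(i) applies. If $y>y^*$, assume by symmetry that $y^*=\nu([-1,0))$. Choose $y^*<y_1<y_2<\min\{y,1\}$. There is $a>0$ such that, for large $d$, $\delta_i>a$ whenever $i>y_1d$. Thus $h_k\ge c$ for $k=\lfloor y_2d\rfloor$, and Theorem 3(ii) applies after decreasing $\varepsilon$. □

Note that $y^*\le1/2$. In contrast, for $A=B$ and $\alpha\ne\beta$, Theorem 1 gives $R^*=1/2$ exactly when $N\le d$. An affine invariant classifier also has rate $1/2$ whenever $N\le d$, because all affinely independent $(N+1)$-tuples are then affinely equivalent. So the failure of the Hunt–Stein theorem for the full linear group, first observed by Stein (cf. [8]), here makes the difference between the rates $1/2$ and $e^{-cd}$.

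Finally, the criterion for failure at all fixed sample sizes is the same for all log-concave populations.

**Theorem 4.** *Let $P,Q$ have log-concave densities, and define the $\lambda_i$ from their variance-covariance matrices. Then $\lim_{d\to\infty}R^*=1/2$ for all fixed $n_1,n_2$ if and only if, for every fixed $j$,*

$$\limsup_{d\to\infty}\lambda_j\le1\le\liminf_{d\to\infty}\lambda_{d+1-j}.$$

*Proof.* Assume the condition, and fix a large $l$. By (F1), $D$ has compressions of order $l+1$ that tend to zero. Pass to an $l$-dimensional subspace orthogonal to the difference of the means. After an affine map, the projection $P'$ of $P$ is isotropic, that is, it has mean $0$ and variance-covariance matrix $I_l$. The projection of $Q$ is the image of an isotropic law $Q'$ under a symmetric matrix $T\to I_l$. Both $P'$ and $Q'$ are log-concave.

We use Klartag's theorem ([12], Theorem 1.1 and the subsequent remark on log-concave densities). If $N-1\le cl^{c}$, the projection of an isotropic log-concave law on $\mathbb R^l$ onto an $(N-1)$-dimensional subspace $E$ is within $l^{-c}$ of the standard normal law in TV, except for a set of $E$ of uniform measure at most $e^{-c\sqrt l}$.

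For uniform $E$, the law of $TE$ tends to the uniform law in TV. So for large $d$ there is an $E$ that is not exceptional for $P'$ and such that $TE$ is not exceptional for $Q'$. The projections of the two populations onto $E$ are within $2l^{-c}+o(1)$ in TV. Claim 1 gives $\liminf R^*\ge1/2-l^{-c}$, and $l$ is arbitrary.

If the condition fails, we may assume by symmetry that $\lambda_j\ge1+a$ along a subsequence, for some $j$ and $a>0$. By (F1), for every $g$, some linear combination of the first $j$ coordinates has variance ratio at least $1+a$. Two univariate log-concave laws with this ratio have Kolmogorov distance at least some $b(a)>0$. Indeed, standardize the wider law. If the distance tended to zero, both laws would have uniformly exponential tails, and the difference of their variances would tend to zero.

Thus some half-space of $\mathbb R^j$ has misclassification rate at most $(1-b)/2$. By the Vapnik–Chervonenkis theorem [17], the empirically best half-space has rate at most $1/2-b/4$ once $n_1,n_2$ exceed a constant depending only on $j$ and $b$. □

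## 3. Conclusion

We showed that $N$ observations are enough to beat a random guess, uniformly over affine coordinates, exactly when the populations differ on every $(N-1)$-dimensional projection. For normal populations this led to a necessary and sufficient condition in the minimax form of the problem of [3], and to a sharp threshold when $N$ is proportional to $d$.

Theorem 3 does not give the exact limit of $R^*$ when $\sqrt Nh_N$ is of order one, and its lower bound does not cover $N>d$. The least favorable maps in Claim 1 are ill-conditioned, so prior knowledge such as sparsity or a bounded condition number can reduce the required sample size.

## Appendix A: Proof of Claim 1

Complete $\pi$ measurably to an invertible affine map and apply it to the $N+1$ observations. Let $r_1,\dots,r_d\in\mathbb R^{N+1}$ be the rows of the resulting data matrix, and let $r_0=(1,\dots,1)$. Since $P,Q$ have densities, almost surely $r_0,\dots,r_{N-1}$ span a hyperplane $V$ that contains no $r_j$ with $j\ge N$. Let $w$ be a unit normal of $V$, chosen as a function of $V$. For $j\ge N$ write $r_j=a_jw+v_j$, where $a_j\ne0$ and $v_j\in V$.

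Take independent fair signs $\sigma_j$ and standard normal variables $u_j,\xi_{ji}$. For $t,T>0$ and $j\ge N$ put

$$r_j'=t\sigma_je^{Tu_j}r_j+\sum_{i=0}^{N-1}\xi_{ji}r_i,\qquad r_j''=t\sigma_je^{Tu_j}w+\sum_{i=0}^{N-1}\xi_{ji}r_i.$$

Replacing each $r_j$ by $r_j'$ amounts to applying a random invertible affine map independent of the data. Hence $\sup_gR(\psi;gP,gQ)$ is at least the rate of $\psi$ on the primed data.

Condition on $r_1,\dots,r_d$. Given also $\sigma_j$ and $u_j$, the term $t\sigma_je^{Tu_j}v_j$ is a shift of a nondegenerate normal law on $V$. Deleting it changes the law of $r_j'$ by an amount in TV that tends to zero as $t\to0$. Replacing $a_j$ by $1$ then changes the law by at most the TV distance between $\mathcal N_1(0,1)$ and $\mathcal N_1(T^{-1}\log|a_j|,1)$. By dominated convergence, the primed and double-primed data become arbitrarily close in TV, for either class of $Z$, when $t\to0$ and then $T\to\infty$.

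The double-primed data are generated from $r_1,\dots,r_{N-1}$ by a Markov kernel that does not depend on the class of $Z$. So the rate of $\psi$ on them is at least $\{1-\mathrm{TV}(L_P,L_Q)\}/2$. □

## Appendix B: Proof of Claim 2

(a) In an affine chart $\mathbb R^l$ of the projective space, the two laws have densities $p,q$. Put $u=q-p$, and suppose that $\rho_x=0$ for $P$-almost every $x$. Then the line joining $x$ to a random point has the same law under $p$ and $q$. In polar coordinates this means

$$\int_{\mathbb R}u(x+t\theta)|t|^{l-1}dt=0$$

for almost every unit vector $\theta$, with absolute convergence.

By Fubini's theorem the following holds for almost every $\theta$ and almost every line parallel to $\theta$. If the line is parametrized by arc length, then

$$J(s)=\int u(t)|t-s|^{l-1}dt$$

converges absolutely and vanishes at almost every point of the subset $\Omega=\{p>0\}$ of the line.

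We show that $\int u\ge0$ on such a line. This is clear if $\Omega$ is null. Otherwise, absolute convergence at two points gives $\int|u(t)|(1+|t|)^{l-1}dt<\infty$. There are two cases.

- If $l$ is odd, $J$ is a polynomial and hence is identically zero. Its coefficient of $s^{l-1}$ is $\int u$.
- If $l$ is even, $J,\dots,J^{(l-1)}$ are locally absolutely continuous and $J^{(l)}=2(l-1)!\,u$ almost everywhere. The derivative of such a function vanishes almost everywhere on its zero set. Using this $l$ times gives $u=0$ almost everywhere on $\Omega$. Outside $\Omega$ we have $u=q\ge0$.

The integral of $u$ over $\mathbb R^l$ is zero. So its integral is zero on almost every line parallel to $\theta$, and its Fourier transform vanishes on $\theta^\perp$. This holds for almost every $\theta$. By continuity the Fourier transform is zero, and $\rho(P,Q)=0$.

(b) Suppose that the assertion fails along a sequence $(P_j,Q_j)$. A regular normal law has an invertible second-moment matrix. After a linear map, $P_j$ is therefore the law of

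$$\Big(t_j+\sqrt{1-t_j^2}\,\xi_0,\ \xi_1,\dots,\xi_l\Big),$$

where $t_j\in[0,1]$ and the $\xi_i$ are independent standard normal variables. From now on we regard all laws as laws on the projective space. Conditioning on $\xi_0$ shows that these laws have positive densities and are TV-continuous in $t_j$. Passing to a subsequence, we have $P_j\to P_\infty$ in TV, $Q_j\to Q_\infty$ weakly, and $\rho_x(P_j,Q_j)\to0$ for almost every $x$.

Since $l\ge2$, for almost every pair $(f_1,f_2)$ the subspace $f_1=f_2=0$ contains such an $x$. For almost every pair we also have $Q_\infty(f_1f_2=0)=0$. Therefore $P_\infty(f_1f_2>0)=Q_\infty(f_1f_2>0)$ for almost every pair. Fix a typical $f_2$. In the chart $f_2=1$ the two laws agree on almost every half-space, so $Q_\infty=P_\infty$.

Finally, choose forms $f_{1j},f_{2j}$ of norm one that attain $\rho(P_j,Q_j)$ within $a/2$, and pass to a subsequence on which they converge. Their products converge uniformly on the unit sphere, and $P_\infty$ gives no mass to hyperplanes. Hence $P_j(f_{1j}f_{2j}>0)$ and $Q_j(f_{1j}f_{2j}>0)$ have the same limit. This contradicts $\rho(P_j,Q_j)\ge a$. □

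## Appendix C: Proof of Claim 3

Let $U$ attain $\tau$. The compression of $H$ to the columns of $U$ and the last coordinate vector has order $N$ and norm at most $2\tau$. By (F1), $\omega\le2\tau$.

For the other inequality assume $\tau>0$. We have $\tau\le1$, because $N\le d$ allows a choice with $U^Tm=0$. Replacing $D$ by $-D$ turns $H$ into a matrix similar to $-H$, so it changes neither $\tau$ nor $\omega$. We may therefore choose the sign of $D$ below.

If $\|m\|<\tau$, every compression of $D$ of order $N-1$ has norm at least $\tau$. By (F1) we may assume that $x^TDx\ge\tau\|x\|^2$ on a subspace of dimension $d-N+2$. The same then holds for $H$, so $\eta_N\ge\tau$.

If $\|m\|\ge\tau$, apply (F1) to the compression of $D$ to $m^\perp$. We may assume that $x^TDx\ge\tau\|x\|^2$ on a subspace $V\subset m^\perp$ of dimension $d-N+1$. Put $t=\tau^2/3$. For $x\in V$ and $a\in\mathbb R$, let $v=(x+at\,m/\|m\|,\ a)$. Since $\|D\|\le1$,

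$$\begin{aligned}v^THv&\ge\tau\|x\|^2-2t|a|\,\|x\|-t^2a^2+2t\tau a^2\\&\ge\frac\tau2\|x\|^2+\Big(2t\tau-\frac{3t^2}\tau\Big)a^2=\frac\tau2\|x\|^2+\frac{\tau^3}3a^2\ge\frac{\tau^3}6\|v\|^2.\end{aligned}$$

These vectors form a subspace of dimension $d-N+2$. Hence $\eta_N\ge\tau^3/6$. □

## Appendix D: Proof of Claim 4

We compare $O$ with a Gaussian matrix by Jensen's inequality, a known device (cf. [15]). Let $M_0=M-(\mathrm{tr}M/p)I_p$, with eigenvalues $x_i$. Then $\sum x_i=0$, $|x_i|\le1/6$, $\sum x_i^2\le\|M\|_F^2$, and

$$\mathrm{tr}(MOMO^T)=(\mathrm{tr}M)^2/p+\mathrm{tr}(M_0OM_0O^T).$$

We may assume $p\ge2$. Let $G$ be a standard normal $p\times p$ matrix with polar decomposition $G=OW$. Then $O$ is uniform and independent of $W=(G^TG)^{1/2}$.

The map $K\mapsto\mathbf E[WKW]$ on symmetric matrices is self-adjoint, commutes with orthogonal conjugation, and sends $I_p$ to $pI_p$. The traceless symmetric matrices form an irreducible representation of the orthogonal group, so the map acts on them as a scalar $b$. Taking the trace of the map gives

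$$b\Big(\frac{p(p+1)}2-1\Big)+p=\frac{\mathbf E(\mathrm{tr}W)^2+p^2}2.$$

We have $\mathbf E\,\mathrm{tr}W^2=p^2$ and $\mathbf E\,\mathrm{tr}W^4=p^2(2p+1)$. Hölder's inequality gives $(\mathbf E\,\mathrm{tr}W)^2\ge p^4/(2p+1)$. Therefore

$$b\ge\frac{p^4}{(2p+1)(p^2+p-2)}\ge\frac p4.$$

Since $\mathbf E[GM_0G^T\mid O]=b\,OM_0O^T$, Jensen's inequality gives

$$\mathbf E\,e^{2p\,\mathrm{tr}(M_0OM_0O^T)}\le\mathbf E\,e^{(2p/b)\,\mathrm{tr}(M_0GM_0G^T)}=\prod_{i,j}(1-y_{ij})^{-1/2},\qquad y_{ij}=\frac{4p}b\,x_ix_j.$$

Here $|y_{ij}|\le4/9$ and $\sum y_{ij}=0$. Since $-\log(1-y)\le y+y^2$ for $|y|\le1/2$, the logarithm of the product is at most $\frac12\sum y_{ij}^2\le128\|M\|_F^4$. □

## Appendix E: Proof of Claim 5

Write $S=S(A,B)$. By increasing $C$, we may assume that $S$ is large. Then $p$ and $q$ are large too, since $S\le2p$. Choose coordinates in which $A=I_p$ and $B=\Lambda$. The vectors span a uniform subspace. Hence $(A',B')$ is congruent to $(I_q,U^T\Lambda U)$, where $U$ is a uniform $p\times q$ matrix with orthonormal columns.

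Put $\varphi(x)=(x-1)/(x+1)$, $T=\mathrm{tr}\,\varphi(\Lambda)$ and $F=\mathrm{tr}\,\varphi(\Lambda)^2$, so that $S=|T|+F$. Define $T',F'$ in the same way from $U^T\Lambda U$. For $x>0$,

$$\tfrac19\min\{1,(x-1)^2\}\le\varphi(x)^2\le\min\{1,(x-1)^2\}.\tag{6}$$

First we bound $F'$. Let $M=\Lambda-I_p$, and let $\sigma_i$ denote the $i$th largest singular value. Write $U=G(G^TG)^{-1/2}$ with $G$ standard normal. Let $G_1,G_2$ be disjoint blocks of $\lfloor q/2\rfloor$ columns of $G$. Then

$$\sigma_i(U^TMU)\ge\sigma_i(G_1^TMG_2)/\|G\|^2.$$

Put $j=\lfloor q/8\rfloor$. If the columns of $V$ are the top $j$ right singular vectors of $M$, then $\sigma_i(MG_2)\ge\sigma_i(M)\,\sigma_j(V^TG_2)$ for $i\le j$. By (F2), $\sigma_j(V^TG_2)\ge c\sqrt p$ with probability at least $1-2e^{-cp}$. Given $G_2$, apply the same argument to $G_2^TM$ and $G_1$. By (F2) again, $\|G\|\le3\sqrt p$ with probability at least $1-2e^{-cp}$.

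So with probability at least $1-Ce^{-cp}$ we have $\sigma_i(U^TMU)\ge c\,\sigma_i(M)$ for all $i\le j$. The first $j$ terms carry at least the fraction $j/p\ge c$ of $\sum_i\min\{1,\sigma_i(M)^2\}$. By (6),

$$F'\ge cF.\tag{7}$$

Next we bound $T'$. Obtain $\Lambda_0$ from $\Lambda$ by replacing the eigenvalues greater than $2$ by $1$. By (6) there are at most $9F$ of them, and $M_0=\Lambda_0-I_p$ satisfies $\|M_0\|\le1$ and $\|M_0\|_F^2\le9F$.

The function $\varphi$ is increasing with range $(-1,1)$. By interlacing, a perturbation of rank at most $9F$ therefore changes $\mathrm{tr}\,\varphi$ by at most $18F$. Also $|\varphi(x)-(x-1)/2|\le(x-1)^2/2$ for $x>0$. Hence

$$T=\tfrac12\mathrm{tr}M_0+O(F),\qquad T'=\tfrac12\mathrm{tr}(U^TM_0U)+O(F).$$

By (F3), $\mathrm{tr}(U^TM_0U)$ is within $\theta S$ of $(q/p)\,\mathrm{tr}M_0$ with probability at least $1-Ce^{-cS^2}$. On this event $|T'|\ge\theta|T|-CF-\theta S/2$. Together with (7), this gives

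$$\theta S/2\le|T'|+(C+\theta)F\le C'(|T'|+F')=C'S(A',B').$$

The exceptional probability is at most $Ce^{-cp}+Ce^{-cS^2}\le Ce^{-cS}$. □
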